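# Nonconvex Minimization Reconstructs Triangular Mosaics from Far Fewer Gaussian Measurements than Their Gradient Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Images are often reconstructed by minimizing the $\ell^p$ norm of their isotropic forward-difference gradient. We determine how the required number of Gaussian measurements depends on $p$ for images that are constant on the triangles of a fixed mesh with horizontal, vertical and antidiagonal sides. Let the resolution grow, and let $K$ be the sparsity of the gradient. For each fixed $0<p<1$, the number of measurements needed for the image to be the global minimizer has exact order
$$\sqrt K+K^{2(1-p)/(2-p)}\log K .$$
Both $p=0$ and $p=1$ need at least a constant times $K$. For these images, every intermediate $p$ thus beats both endpoints by a power of $K$. The best order, $\sqrt K$, is attained precisely when $2/3<p<1$.

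**Index Terms**—Compressed sensing, Gaussian width, image reconstruction, nonconvex optimization, total variation.

## I. INTRODUCTION

Much work on compressed sensing, beginning with [2], concerns images whose gradient is sparse. For a real image $u$ on $\{0,\dots,n-1\}^2$, let
$$\nabla u(v)=\big(u(v+e_1)-u(v),\ u(v+e_2)-u(v)\big),$$
where a difference that leaves the image is set to zero. Put $E_p(u)=\sum_v|\nabla u(v)|^p$, with $|\cdot|$ the Euclidean length, and let $E_0(u)$ count the nonzero gradients. An image $x$ of sparsity $K=E_0(x)$ is reconstructed from $M$ linear measurements by solving
$$\min_u E_p(u),\quad\text{subject to }\Phi u=\Phi x. \tag{1}$$

Chartrand [1] tested (1) on the Shepp–Logan phantom. Passing from $p=1$ to $p=1/2$ reduced the number of Fourier views from 18 to 10, but lowering $p$ further brought no improvement. The second observation is puzzling if one regards $E_p$ as an approximation to $E_0$, since the approximation keeps getting better.

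This raises a question. For a fixed scene imaged at increasing resolution, which $p$ needs the fewest measurements, and by what margin? For sparse vectors, $p$ affects only constants and logarithms [1], [6], [7]. For images, the restricted isometry and null space guarantees for convex [3], [4] and nonconvex [5] penalties cover all $K$-sparse gradients at once. They therefore require $M$ to be at least proportional to $K$.

In this letter we answer the question, up to constant factors, for Gaussian measurements and a class of images with straight edges. Here $p$ changes the *exponent* of $K$, and the best values of $p$ lie strictly between $0$ and $1$. We first state the results. We then describe all images that compete with $x$, bound their Gaussian width, and finish with matching counterexamples.

## II. MEASUREMENT THRESHOLDS

Let $n=km$. Divide the image into $k^2$ squares of side $m$, and cut each square along its antidiagonal. Precisely, the *tiles* are the $2k^2$ classes of pixels $(i,j)$ having the same values of $\lfloor i/m\rfloor$, $\lfloor j/m\rfloor$ and $\lfloor(i+j)/m\rfloor$. A *mosaic* is a nonconstant image that is constant on each tile.

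We fix $k$ and the tile values, and let $m\to\infty$. Then $K$, $E_p(x)$ and $\|x\|_2$ all have order $n$. Positive constants $c,C$ may change from line to line and depend only on $p$, $k$ and the tile values. Throughout, $n$ is sufficiently large and $\Phi$ is an $M\times n^2$ matrix of independent standard normal entries.

*Theorem 1:* Let $x$ be a mosaic and $0<p<1$. Put
$$\beta=\frac{2(1-p)}{2-p},\qquad \mu=\sqrt n+n^\beta\log n .$$

(a) If $M\ge C\mu$, then with probability at least $1-e^{-M/32}$, every $u$ with $E_p(u)\le E_p(x)$ satisfies
$$\|u-x\|_2\le 2M^{-1/2}\|\Phi(u-x)\|_2. \tag{2}$$
In particular, $x$ is the unique minimizer of (1).

(b) If $M\le c\mu$, then with probability tending to one, $x$ is not a minimizer of (1).

*Theorem 2:* Let $x$ be a mosaic and $p\in\{0,1\}$. If $M\le cn$, then with probability tending to one, $x$ is not a minimizer of (1). The same holds for anisotropic total variation, in which $|\nabla u|$ is replaced by the sum of the absolute values of its components, provided $x$ jumps across at least one diagonal side.

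The orders are as follows.

| $p$ | $0$ | $1/2$ | $2/3$ | $(2/3,1)$ | $1$ |
|---|---|---|---|---|---|
| $M$ | at least $K$ | $K^{2/3}\log K$ | $K^{1/2}\log K$ | $K^{1/2}$ | at least $K$ |

Inequality (2) also gives stability. Suppose the data have error of norm at most $\epsilon$, and the constraint in (1) is relaxed by $\epsilon$. Then every minimizer is within $4\epsilon/\sqrt M$ of $x$.

The closest earlier result we know is by Chatterjee and Goswami [8], who studied denoising by convex anisotropic total variation. For images constant on a few axis-parallel rectangles, they showed that the squared Gaussian width of the tangent cone is at most $\sqrt n$ up to logarithms, and that this exponent is sharp. The exponent $1/2$ originates there. They also observed numerically that the gain disappears for the triangle $\mathbf 1[i+j>n]$. On a mosaic with such an edge, Theorem 2 shows that both standard forms of total variation need order $K$ measurements or more, while Theorem 1 still applies.

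Signal-dependent bounds for one-dimensional total variation appear in [9]. Gaussian widths of nonconvex descent sets are used in [10], where $E_p$ is among the motivating examples. Our task is to determine this width and to show that it gives the true threshold.

## III. IMAGES THAT COMPETE WITH A MOSAIC

In this section and the next, $0<p<1$ and $E=E_p$. We use the function
$$\phi(z)=\min(|z|,|z|^p).$$
It is increasing and concave on $[0,\infty)$, and hence subadditive. The functional $E$ is subadditive as well.

### A. Tiles and Edges

The *stencil* of a pixel $v$ consists of those of $v$, $v+e_1$, $v+e_2$ that lie in the image.

Suppose a pixel has position $(i,j)\in\{0,\dots,m-1\}^2$ within its square. Give it the barycentric coordinates $(i,j,m-1-i-j)$ if $i+j<m$, and $(m-1-i,m-1-j,i+j-m)$ otherwise. Its *depth* is the smallest of the three. If a stencil meets two tiles, then one of $i$, $j$, $i+j$ is congruent to $0$ or $-1$ modulo $m$ throughout the stencil. All its pixels then have depth zero.

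Given an integer $0\le\rho\le m/10$, the *core* of a tile is its set of pixels of depth at least $\rho$. The *rim* is the set of all pixels of depth exactly $\rho$. A pixel is *inner* if its stencil lies in one core. Put $I(h)=\sum_{v\text{ inner}}|\nabla h(v)|^p$.

*Lemma 3:* For every image $h$ and every $\eta>0$,
$$\sum_{\rm rim}\min(|h|,\eta)\le C\|h\|_2+C\eta^{1-p}I(h), \tag{3}$$
with $C$ independent of $\rho$ and $\eta$.

*Proof:* Let $F=\min(|h|,\eta)$, so that $|F(v)-F(v')|\le\eta^{1-p}|h(v)-h(v')|^p$. The corners of the cores contribute at most $6k^2\|h\|_2$.

Any other rim pixel has coordinates $(\rho,\alpha,\alpha')$, in some order, with $\alpha\ge\alpha'>\rho$. Consider the chord $(\rho+r,\alpha-r,\alpha')$, $0\le r\le\alpha-\rho$. It has at least $m/4$ pixels. Since $\alpha'>\rho$, any two consecutive pixels of the chord lie in the stencil of an inner pixel.

The value of $F$ at the rim pixel is at most the mean of $F$ on the chord plus its variation along the chord. Each pixel lies on at most six chords, and $\|F\|_1\le n\|h\|_2$. Summing gives (3). □

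An *edge* is a common side of two tiles with different values. Each edge has its own integer coordinates $(s,t)$, in which its tiles lie on the sides $s<0$ and $s\ge0$.

- For a vertical edge, $s$ is a translate of $i$, and $t$ is the value of $j$ within the square.
- For a horizontal edge, the roles of $i$ and $j$ are exchanged.
- For a diagonal edge, $s=i+j-m$ and $t=j$ within the square.

Put $d=1$ for a diagonal edge and $d=0$ otherwise. The stencil of $(s,t)$ is then $(s,t)$, $(s+1,t)$, $(s+d,t+1)$. A *row* is a line of constant $t$. The *jump* $J$ is the value on the side $s\ge0$ minus the value on the side $s<0$.

For an integer sequence $P=(P_t)$ vanishing outside $0\le t<m$, define
$$H_P(s,t)=\mathbf 1[s\ge P_t]-\mathbf 1[s\ge0],\qquad V(P)=\sum_t|P_{t+1}-P_t| .$$
We regard $H_P$ as restricted to the image. Adding $JH_P$ to $x$ displaces the edge by $P_t$ in row $t$. Note that $\|H_P-H_{P'}\|_2^2\le\|P-P'\|_1$.

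### B. A Decomposition

The next statement is the main step. It says that a competitor of $x$ consists of displacements of the edges by whole pixels, with few changes of level, and a remainder with small gradient.

*Proposition 4:* Suppose $E(x+h)\le E(x)$, and let $R=\|h\|_2$. Then
$$h=g+\sum_{\text{edges }e}J_eH_{P^e},$$
where $V(P^e)\le CR$, $\|P^e\|_1\le CR^2$, and
$$\|g\|_2\le CR,\qquad\sum_v\phi(|\nabla g(v)|)\le C\min(R,n). \tag{4}$$
If $R\ge n$, all the $P^e$ are zero.

*Proof:* Write $u=x+h$. We will fix a small constant $\eta\in(0,1)$.

*Large and small $R$.* If $R\ge m/100$, take $g=h$. Then (4) follows from $E(h)\le E(u)+E(x)\le Cn$.

If $R\le\eta$, take $g=h$ and $\rho=0$. At inner pixels $\nabla x=0$. At all other pixels the stencil lies in the rim, and $|\nabla u|^p\ge|\nabla x|^p-C|\nabla h|$. Since $|h|\le\eta$, Lemma 3 gives
$$I(h)\le C\sum_{\rm rim}|h|\le CR+C\eta^{1-p}I(h).$$
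For small $\eta$, both $I(h)$ and $\sum_{\rm rim}|h|$ are therefore at most $CR$. This proves (4).

*Bands.* Now let $\eta<R<m/100$. At most $R^2/\eta^2$ pixels have $|h|>\eta$. Hence there is an integer $\rho\in[R+2,2R+4]$ whose rim contains at most $R/\eta^2$ of them. By Lemma 3,
$$\sum_{\rm rim}\min(|h|,1)\le(\eta^{-2}+C)R+C\eta^{1-p}I(h). \tag{5}$$

The *band* of an edge consists of the pixels with
$$-\rho-1\le s\le\rho-1,\qquad 4\rho\le t\le m-4\rho .$$
At every pixel in the stencil of a band pixel, one barycentric coordinate is $s$ or $-1-s$, and the other two exceed $\rho$. So the bands are disjoint and contain no inner pixel, and the pixels $(-\rho-1,t)$ and $(\rho,t)$ lie on the rim. At most $C\rho$ pixels with $\nabla x\ne0$ lie outside the bands.

When working in one band, we apply the same affine change of values to $x$ and $u$, so that $x=\mathbf 1[s\ge0]$. This divides energies by $|J|^p$. Let $\bar u$ be $u$ truncated to $[0,1]$. The components of the gradient at $(s,t)$ are
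$$A=u(s+1,t)-u(s,t),\qquad B=u(s+d,t+1)-u(s,t).$$
Let $a,b$ be the same differences for $\bar u$, and define the *excess*
$$\xi=\begin{cases}(A^2+B^2)^{p/2}-a,&d=0,\\ (A^2+B^2)^{p/2}-2^{p/2}(a+b)/2,&d=1.\end{cases}$$
We have $a\le\min(|A|,1)\le|A|^p$, and likewise for $b$. Concavity gives $(A^2+B^2)^{p/2}\ge2^{p/2}(|A|^p+|B|^p)/2$. Thus $\xi\ge0$. Examining equality, and using $p<1$, we see that $\xi=0$ only if $\nabla u=0$ or the three stencil values are $(0,1,d)$.

Put $\epsilon_t=\min(|h(-\rho-1,t)|,1)+\min(|h(\rho,t)|,1)$. The sum of $a$ along row $t$ telescopes to at least $1-\epsilon_t$. If $d=1$, then $b-a$ telescopes in $t$, so its sum over the band is at least $-(2\rho+1)$. Therefore
$$\sum_{\rm band}|\nabla u|^p\ge\sum_{\rm band}|\nabla x|^p+\sum_{\rm band}\xi-\sqrt2\sum_t\epsilon_t-C\rho .$$

Let $E_{\rm out}\ge I(h)$ be the energy of $u$ outside the bands. Summing over the bands and using $E(u)\le E(x)$ gives
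$$c\sum_{\rm bands}\xi+E_{\rm out}\le C\rho+C\sum_{\rm rim}\min(|h|,1),$$
with constants independent of $\eta$. Fix $\eta$ small enough that the last term of (5) can be absorbed on the left. From now on constants may depend on this $\eta$, so $\rho\le CR$. With $\sigma_t=\epsilon_t+\sum_s\xi(s,t)$, we obtain in each band
$$\sum_t\sigma_t\le CR,\qquad\text{and also}\qquad E_{\rm out}\le CR. \tag{6}$$

*Steps.* Call a band pixel a *step* if its three stencil values are each within $1/8$ of $(0,1,d)$. At every other band pixel,
$$|\nabla u|^p\le C\xi. \tag{7}$$
To see this, note that the term subtracted in $\xi$ is at most $\sqrt2\min(|\nabla u|,1)$. This proves (7) when $|\nabla u|$ is sufficiently small or large. If all three values are below $0$, or all are above $1$, the subtracted term vanishes. The remaining triples lie in a compact set on which $\xi$ is continuous and positive.

Between two consecutive steps in a row, $u$ falls by at least $3/4$. By (7), row $t$ therefore has at most $1+C\sigma_t$ steps.

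Call row $t$ *clean* if $\sigma_t$ is below a sufficiently small constant. By (6), all but $CR$ rows are clean. In a clean row the two end values are within $\sigma_t$ of $0$ and $1$, and the increments $A$ at nonsteps have absolute sum at most $C\sigma_t$. So there is exactly one step, say at $s=P_t-1$, and
$$\big|u(s,t)-\mathbf 1[s\ge P_t]\big|\le C\sigma_t\le\tfrac18\qquad(-\rho-1\le s\le\rho). \tag{8}$$
In the other rows of the band put $P_t=P_{t-1}$, and for rows outside the band put $P_t=0$. Then $|P_t|\le\rho$. Define $\tilde x=x+\sum_eJ_eH_{P^e}$ and $g=u-\tilde x$.

Call a step *good* if it lies in row $t$ and both $t$ and $t+1$ are clean rows of the band. By (8), the stencil values of $\tilde x$ at a good step are $(0,1,d)$, and $|\nabla g|\le C(\sigma_t+\sigma_{t+1})$ there. There are at most $CR$ other steps, each with bounded gradient. Together with (6) and (7), this gives
$$\sum_{\rm good}|\nabla g|\le CR,\qquad\sum_{\text{all other pixels}}|\nabla u|^p\le CR. \tag{9}$$

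*The displacements.* Let $T=B-dA=u(s+d,t+1)-u(s+d,t)$ be the difference along the edge. At a good step the corresponding difference of $\tilde x$ is zero. So (9) implies $\sum_{\rm band}\phi(T)\le CR$.

Let $t<t'$ be successive clean rows. By (8), there are $|P_t-P_{t'}|$ values of $s$ for which $|u(s,t')-u(s,t)|\ge3/4$. For each of them,
$$\sum_{t\le\tau<t'}\phi\big(T(s-d,\tau)\big)\ge3/4 .$$
Summing, and allowing $2\rho$ for the two ends of the band, we get $V(P)\le CR$.

A clean row has $|P_t|$ pixels with $|h|\ge7/8$, so the clean rows contribute at most $CR^2$ to $\|P\|_1$. The other rows contribute at most $CR\rho$. Hence $\|P\|_1\le CR^2$, and it follows that $\|g\|_2\le CR$.

Finally, $\nabla\tilde x$ is bounded. In row $t$ of a band it is nonzero at no more than $1+|P_{t+1}-P_t|$ pixels, and in all but $CR$ rows one of these is good. Outside the bands it is nonzero at no more than $C\rho$ pixels. So the sum of $|\nabla\tilde x|$ over the pixels that are not good is at most $CR$. At these pixels we use $\phi(|\nabla g|)\le|\nabla u|^p+|\nabla\tilde x|$, and (4) follows from (9). □

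## IV. GAUSSIAN WIDTH

Let $\Gamma$ be an image of independent standard normal values. The Gaussian width of a set $S$ of unit vectors is $W(S)=\mathbb E\sup_{h\in S}\langle\Gamma,h\rangle$. Gordon's theorem [11] states that, with probability at least $1-e^{-\tau^2/2}$,
$$\inf_{h\in S}\|\Phi h\|_2\ge\sqrt{M-1}-W(S)-\tau. \tag{10}$$
No convexity is required. We treat the two parts of the decomposition separately. The first estimate adapts the Haar coefficient bounds of [12], which were brought to compressed sensing in [3].

*Lemma 5:* Suppose $\|g\|_2\le R$ and $\sum_v\phi(|\nabla g(v)|)\le D$. Extend $g$ by reflection to a square whose side is the power of two in $[n,2n)$. Its orthonormal two-dimensional Haar coefficients then have $\ell^1$ norm at most
$$C\big(R+D\log n+D^{1/(2-p)}R^\beta\big).$$

*Proof:* Reflection changes $R$ and $D$ by bounded factors. The constant coefficient is at most $CR$.

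Let $Q$ be a dyadic square of side $q$, and let $D_Q$ be the sum of $\phi(g(v)-g(v'))$ over adjacent pairs in $Q$. For each $q$ we have $\sum_QD_Q\le CD$. The discrete Sobolev inequality says that $\|f\|_2\le C\sum_{v\sim v'}|f(v)-f(v')|$ whenever $f$ vanishes on at least half of $Q$. Apply it to $\phi((g-\nu)_+)$ and $\phi((g-\nu)_-)$, where $\nu$ is a median of $g$ on $Q$. This gives
$$\|\phi(g-\nu)\|_{\ell^2(Q)}\le CD_Q .$$

Each of the three Haar coefficients belonging to $Q$ is at most $q^{-1}\sum_Q|g-\nu|$ in absolute value. The pixels with $|g-\nu|\le1$ contribute at most $CD_Q$ to this bound. The remaining values form a vector of $\ell^{2p}$ norm at most $CD_Q^{1/p}$. They contribute at most $Cq^{-\theta}D_Q^{1/p}$, where $\theta=\min(1,1/p-1)>0$.

Thus each coefficient $\gamma$ satisfies either $|\gamma|\le CD_Q$ or $|\gamma|^p\le Cq^{-\theta p}D_Q$. Those of the first kind have absolute sum at most $CD\log n$. Those of the second kind satisfy $\sum|\gamma|^p\le CD$, and by Hölder's inequality
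$$\sum|\gamma|\le\Big(\sum|\gamma|^p\Big)^{1/(2-p)}\Big(\sum\gamma^2\Big)^{(1-p)/(2-p)}\le CD^{1/(2-p)}R^\beta. \qquad\square$$

*Lemma 6:* Let $1\le r\le Cn$, and let $\mathcal P_r$ be the set of sequences $P$ with $V(P)\le r$ and $\|P\|_1\le r^2$. Then
$$\mathbb E\sup_{P\in\mathcal P_r}|\langle\Gamma,H_P\rangle|\le Crn^{1/4}.$$

*Proof:* Let $0<\delta\le r$, and divide the rows into blocks of length $q=\lceil\delta^2/r\rceil$. There are $L\le Cnr/\delta^2$ blocks. Replace $P$ on each block by its first value there. This changes $P$ by at most $(q-1)r\le\delta^2$ in $\ell^1$, and so changes $H_P$ by at most $\delta$ in $\ell^2$.

The new sequence is determined by its increments, which form a vector in $\mathbb Z^L$ of $\ell^1$ norm at most $r$. The number of such vectors is
$$\sum_j2^j\binom Lj\binom{\lfloor r\rfloor}j\le\sum_j\frac{(2Lr)^j}{(j!)^2}\le e^{2\sqrt{2Lr}}\le e^{Cr\sqrt n/\delta}.$$
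The set of images $H_P$ contains zero and has radius at most $r$. Dudley's entropy bound [13] now bounds the expected supremum by
$$C\int_0^r(r\sqrt n/\delta)^{1/2}\,d\delta\le Crn^{1/4}. \qquad\square$$

*Proof of Theorem 1(a):* Let $S=\{h/\|h\|_2:h\ne0,\ E(x+h)\le E(x)\}$, and decompose each such $h$ by Proposition 4. We have
$$\min(R,n)^{1/(2-p)}R^{\beta-1}\le n^{\beta/2}.$$
So Lemma 5 bounds the Haar $\ell^1$ norm of $g/R$ by $C(\log n+n^{\beta/2})$. Extend $\Gamma$ by zero. Its largest Haar coefficient has expected absolute value at most $C\sqrt{\log n}$. The terms $g/R$ therefore contribute at most $C(\log n+n^{\beta/2})\sqrt{\log n}$ to $W(S)$.

Each nonzero $P^e$ lies in $\mathcal P_r$ for some power of two $r$ with $1\le r\le C\min(R,n)$. The variable $r^{-1}\sup_{\mathcal P_r}|\langle\Gamma,H_P\rangle|$ has mean at most $Cn^{1/4}$ by Lemma 6. It is a 1-Lipschitz function of $\Gamma$, so its variance is at most one. Its maximum over the $O(\log n)$ values of $r$ thus has mean at most $Cn^{1/4}+C\log n$.

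There are boundedly many edges, so
$$W(S)\le C\big(n^{1/4}+n^{\beta/2}\sqrt{\log n}\big)\le C\sqrt\mu .$$
If $M\ge C\mu$ with $C$ large, then $W(S)\le\sqrt M/8$. Taking $\tau=\sqrt M/4$ in (10) proves (2). □

## V. COUNTEREXAMPLES

We now construct feasible images of smaller energy than $x$. Such an image stays feasible when measurements are deleted. For Theorem 1(b) it therefore suffices to treat $M=\lfloor cn^\beta\log n\rfloor$ and $M=\lfloor c\sqrt n\rfloor$, with $c$ small. "With high probability" means with probability tending to one.

### A. Isolated Spikes

Let $0<p<1$ and $M=\lfloor cn^\beta\log n\rfloor\le n$. We fit the data with spikes alone. The estimate is a form of the $\ell^p$ quotient property of Saab and Yılmaz [14], and we include a short proof.

Pair up pixels within each tile. The resulting dipoles $(\mathbf 1_v-\mathbf 1_{v'})/\sqrt2$ are orthonormal and orthogonal to $x$. Their images under $\Phi$ are independent standard normal vectors $\psi$, and are independent of $y=\Phi x$. Form $\lfloor n^{3/2}/5\rfloor$ disjoint groups of $\lfloor\sqrt n\rfloor$ dipoles each, and put $\lambda=\frac12\sqrt{\log n}$. With high probability, every $\|\psi\|_2^2\le2M$, and $\|y\|_2\le Cn\sqrt M$.

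Start with the residual $r=y$ and use the groups one at a time. Each new group is independent of the current residual. Except with probability $e^{-n^{1/5}}$, it contains a $\psi$ with $\langle\psi,r\rangle\ge\lambda\|r\|_2$. Use this dipole with coefficient $\alpha=\lambda\|r\|_2/(2M)$. Then
$$\|r-\alpha\psi\|_2^2\le\Big(1-\frac{\lambda^2}{2M}\Big)\|r\|_2^2 .$$
Summing a geometric series, the dipoles used have total energy at most
$$C\sum\alpha^p\le C\Big(\frac{\lambda\|y\|_2}{M}\Big)^p\frac M{\lambda^2}\le Cn^p\Big(\frac M{\lambda^2}\Big)^{1-p/2}\le Cc^{1-p/2}n,$$
with $C$ independent of $c$.

The final residual has norm at most $e^{-n^{1/3}}$. With high probability all $M$ singular values of $\Phi$ exceed one. The residual can then be removed by a least-squares correction of energy $o(1)$. For small $c$, the resulting feasible image has energy less than $E_p(x)$.

### B. The Endpoints

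*Proof of Theorem 2:* Let $p=0$. Almost surely the data can be fitted by an image supported on $M$ pixels. Its energy is at most $3M$, which is less than $K$ if $c$ is small.

For $p=1$, fix an edge and a run of $\ell$ consecutive rows in $[m/4,3m/4]$. For $w\in\mathbb R^\ell$, let $Zw$ be the image equal to $(-1)^dJw_t$ at the pixels $(d-1,t)$ of these rows, and zero elsewhere. Extend $w$ by zero. Setting $w_t=1$ gives the pixel the value of the opposite tile.

For fixed $w\ge0$ and $\epsilon\downarrow0$,
$$E_1(x+\epsilon Zw)=E_1(x)+O(\epsilon^2). \tag{11}$$
Indeed, after division by $|J|$, the two relevant pixels of row $t$ contribute
$$\epsilon w_t+\sqrt{(1-\epsilon w_t)^2+\epsilon^2(w_{t+1}-w_t)^2}\qquad(d=0),$$
$$\sqrt2\,\epsilon w_t+\sqrt{(1-\epsilon w_t)^2+(1-\epsilon w_{t+1})^2}\qquad(d=1).$$
The first-order terms cancel in the sum over $t$. For anisotropic total variation we choose a diagonal edge. The contribution is then $2+\epsilon w_t-\epsilon w_{t+1}$, so (11) holds again.

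Take $\ell=\lfloor m/2\rfloor$ and $M\le\ell/3$. The columns of $\Phi Z$ are independent centered Gaussian vectors. By Wendel's theorem [15], they lie in a common half-space through the origin with probability $2^{1-\ell}\sum_{j<M}\binom{\ell-1}j$, which tends to zero. Otherwise their nonnegative combinations fill $\mathbb R^M$, and there is $w\ge0$ with $\Phi Zw=\Phi x$.

The image $(x+\epsilon Zw)/(1+\epsilon)$ is then feasible. By (11), it has smaller energy than $x$ for small $\epsilon>0$. □

### C. A Jagged Edge

Let $0<p<1$ and $M=\lfloor c\sqrt n\rfloor$. We again lower the contrast and compensate along one edge. Fractional values of $w$ are now expensive, so $w$ must consist of long runs of zeros and ones.

Put $L=10^4M$. Choose a power of two $q_0$ such that $\ell=Lq_0\in[m/5,m/2]$, and divide the $\ell$ rows into $L$ blocks of length $q_0$. Put $\tau=\sqrt\ell/\|x\|_2$, which has order $n^{-1/2}$. Let $\psi_t$ be the columns of $\Phi Z/|J|$. They are independent standard normal vectors.

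*Lemma 7:* With high probability there is $w\in[0,1]^\ell$, of the form $(1,\dots,1,\ast,0,\dots,0)$ on each block, such that $\sum_tw_t\psi_t=\tau\Phi x$.

*Proof:* We locate the transition in each block by repeated halving, somewhat as in algorithms for necklace splitting [16]. For a dyadic subinterval $U$ of a block, write $\psi_U=\sum_{t\in U}\psi_t$. With high probability $\|\psi_U\|_2^2\le2M|U|$ for all such $U$.

The stages are $q=q_0,q_0/2,\dots,1$. At stage $q$, each block has a current dyadic interval $U$ of length $q$. The provisional $w$ equals $1$ before $U$, $1/2$ on $U$, and $0$ after $U$. We have revealed only the columns of $\Phi$ outside the support of $Z$, and the sums over dyadic intervals of length at least $q$. These determine $\Phi x$, because $x$ is constant on the support of $Z$.

Let $r=\tau\Phi x-\sum_tw_t\psi_t$. We maintain the two inequalities
$$\|r\|_2\le\frac{L\sqrt q}{40},\qquad\inf_{\|\theta\|_2=1}\sum_U|\langle\psi_U,\theta\rangle|\ge\frac{L\sqrt q}{10}, \tag{12}$$
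where the sum is over the current intervals. By duality, they imply $r=\frac14\sum_U\omega_U\psi_U$ for some $|\omega_U|\le1$. At stage $q=1$, adding $\omega_U/4$ to the fractional entries of $w$ then finishes the proof.

Initially $r$ is a centered Gaussian vector with covariance at most $(9\ell/4)I$. So the first inequality in (12) holds with high probability.

Suppose (12) holds at a stage $q\ge2$. The two halves of $U$ have sums $\psi_U/2\pm\zeta_U$, where the $\zeta_U\sim N(0,(q/4)I)$ are independent of each other and of everything revealed. Passing to the first or second half changes $\sum_tw_t\psi_t$ by $-\psi_U/4+\zeta_U/2$ or $\psi_U/4+\zeta_U/2$, respectively.

Independent random signs with means $\omega_U$ show that some choice of signs satisfies
$$\Big\|r-\tfrac14\sum_U\pm\psi_U\Big\|_2^2\le\tfrac1{16}\sum_U\|\psi_U\|_2^2\le LMq/8 .$$
Fix such a choice, and only then reveal the $\zeta_U$. Except with probability exponentially small in $M$, we have $\|\frac12\sum_U\zeta_U\|_2^2\le LMq/8$. The new residual then has norm at most $\sqrt{LMq/2}=L\sqrt{q/2}/100$, as required.

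For the second inequality in (12) we use the small-ball method [17]. At any stage, condition on the earlier stages. The vectors $X_U=\psi_U/\sqrt q$ are then independent Gaussians with covariance $I$ or $I/2$, and $\mathbb E\|X_U\|_2^2\le2M$. Put $f(z)=\min(|z|,1)$. Whatever the means, every unit vector $\theta$ satisfies
$$\mathbb Ef(\langle X_U,\theta\rangle)\ge\tfrac12\,\mathbb P\big(|N(0,\tfrac12)|\ge\tfrac12\big)>\tfrac15 .$$
Symmetrization and contraction [13] give
$$\mathbb E\sup_{\|\theta\|_2=1}\sum_U\big[\mathbb Ef(\langle X_U,\theta\rangle)-f(\langle X_U,\theta\rangle)\big]\le2\Big(\sum_U\mathbb E\|X_U\|_2^2\Big)^{1/2}\le\frac L{20}.$$
By the bounded differences inequality, the supremum exceeds $L/10$ with probability at most $e^{-L/200}$. This proves the second inequality. A union bound over the $O(\log n)$ stages completes the proof. □

Take $w$ from Lemma 7. A row with $w_t=w_{t+1}\in\{0,1\}$ has the same energy in $x+Zw$ as in $x$, since the edge is either unchanged or shifted by one pixel. There are at most $3L+1$ other rows, so $E_p(x+Zw)\le E_p(x)+CL$.

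The image $u=(x+Zw)/(1+|J|\tau)$ is feasible, and
$$E_p(u)\le(1+|J|\tau)^{-p}\big(E_p(x)+CL\big)\le E_p(x)-c'\sqrt n+CL,$$
where $c'>0$ and $C$ do not depend on $c$. Since $L\le10^4c\sqrt n$, this is less than $E_p(x)$ when $c$ is small. Together with Section V-A, this proves Theorem 1(b). □

## VI. CONCLUSIONS

For mosaics under Gaussian measurements, $E_p$ is more than a compromise between $E_0$ and $E_1$. At $p=1$, the pixels along an edge can be blurred independently at no first-order cost. At $p=0$, a few large spikes are cheaper than the true edges. An intermediate $p$ penalizes both, and reconstruction succeeds with $o(K)$ measurements. Lowering $p$ from just below $1$ to $2/3$ does not improve the order, and lowering it further makes the order worse.

This agrees qualitatively with the observations in [1], but does not prove them. Those experiments used curved edges, radial Fourier samples and local minimization. Our proof depends on the three edge directions matching the difference stencil, and it gives no algorithm for finding the global minimizer. Whether a local method can attain these thresholds remains open.
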